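\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{theorem*}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A short proof that a pretrained transformer learns\\ low-dimensional target functions in-context}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
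Oko, Song, Suzuki and Wu showed that a transformer made of a ReLU embedding and a linear attention layer, pretrained by one gradient step followed by ridge regression, learns single-index models in-context. When the index vectors lie in an $r$-dimensional subspace of $\R^d$, the required prompt length is polynomial in $r$, up to logarithms in $d$. We give a short, self-contained proof of their theorem. The main idea is to choose the weight decay so that a fraction of the isotropic initialization survives the gradient step. The sampling noise of the gradient is then small compared with the spread of the weights in every direction, and a variance computation suffices to control it. The proof needs no tensor moment estimates, covering arguments or concentration inequalities for sums. It also gives slightly better bounds, with both regularization parameters fixed in advance.
\end{abstract}

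\section{Introduction}

A pretrained transformer can fit a new task from the labeled examples in its prompt while its weights stay fixed, an ability known as \emph{in-context learning (ICL)} \cite{BMR20,GTLV22}. Early guarantees for trained models concerned linear targets \cite{ZFB24}. Oko, Song, Suzuki and Wu \cite{OSSW24} obtained a guarantee for nonlinear targets $f_*(x)=\sigma_*(\ip{x}{\beta})$, where $\beta$ varies between tasks within a fixed $r$-dimensional subspace $\cS\subset\R^d$. Pretraining finds $\cS$, and afterwards a prompt of length polynomial in $r$ is enough.

The mechanism is simple, but the proof in \cite{OSSW24} is long, for two reasons.
\begin{itemize}[leftmargin=*]
\item The error of the empirical gradient is controlled with high probability and uniformly in the bias. This takes truncation, polynomial concentration and a covering argument.
\item The trained neurons must reproduce polynomials on $\cS$ with an error that keeps decreasing with the width, although their weights are noisy. This step uses moment tensors of the gradient and a chain of lemmas adapted from \cite{DLS22}.
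\end{itemize}
We therefore ask:
\begin{center}
\emph{Does the theorem follow from the mean and the variance of the gradient alone?}
\end{center}

\subsection{Our Contributions}

We show that it does, for the same model, algorithm, learning rate and initialization.

\begin{theorem*}[Informal]
Suppose that the link functions have degree at most $P$ and information exponent at least $Q\ge2$, and that the gradient step uses $T_1\gtrsim rd^{Q+1}$ tasks and $N_1T_1\gtrsim rd^{2Q+1}$ examples. Then the excess ICL risk is small once the width is $\tilde\Omega(r^{2P})$ and the number of second-stage tasks, their prompt length and the test prompt length are $\tilde\Omega(r^{4P})$.
\end{theorem*}

The formal statement, Theorem~\ref{theo:main}, contains the main theorem of \cite{OSSW24}. The simplification has three sources.
\begin{itemize}[leftmargin=*]
\item \textbf{Keeping part of the initialization.} The theorem of \cite{OSSW24} leaves the weight decay free, and its proof uses the value that erases the initial weights. We decay slightly less. After rescaling, a trained weight then has spread $d^{-1/2}$ in each direction orthogonal to $\cS$, while the whole noise vector is shorter than $d^{-1/2}$.
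\item \textbf{One inequality for polynomials.} A homogeneous polynomial that is small on the trained weights must have small coefficients on $\cS$ (Proposition~\ref{prop:key}). This follows from Taylor's formula and replaces the tensor analysis.
\item \textbf{Working in $L^2$.} We approximate in mean square instead of at every training input, and compare each prompt with an infinitely long one. Apart from one Gaussian tail bound, the tail estimates then reduce to Markov's inequality.
\end{itemize}
Beyond elementary facts, we quote only Gaussian hypercontractivity and the symmetrization and contraction inequalities. No lemma of \cite{OSSW24} or \cite{DLS22} is used.

\subsection{Related Works}

\paragraph{Theory of in-context learning.}
The setting and the theorem are due to \cite{OSSW24}, and we know of no other proof. We keep their outline: a Hermite expansion of the population gradient, a comparison matrix $\sum_n a^n(a^n)^\top$ built from networks that approximate a Hermite basis, a Rademacher bound, and a transfer between prompt lengths. Later works obtain shorter prompts with other architectures, namely softmax attention \cite{NSO25} and Mamba \cite{OHS25}. Linear attention on fixed nonlinear features is compared with a feature learner in \cite{GXZ26}. These results do not cover the trained ReLU embedding studied here.

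\paragraph{One-step feature learning and random features.}
The analysis of one large gradient step goes back to \cite{DLS22,BES22}. Viewing the updated weights as initialization plus a low-rank spike is familiar in the proportional regime \cite{BES22,CPD24}, also with general weight decay \cite{YMS26}. Our use of the surviving initialization is to absorb the gradient noise at every polynomial width. We borrow three further devices. Monomials are written as averages of ReLUs over the bias, as in \cite[Lemma~9]{DLS22}. Output weights are chosen through the regularized inverse of the kernel operator, as in \cite{Bac17}. Nondegeneracy is derived from the linear independence of powers of a scalar parameter of the neuron, in the spirit of \cite{ABM22}.

\section{Problem Setting}

\paragraph{Notations.}
We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a random scalar or vector $X$, we set $\|X\|_q=(\E\|X\|^q)^{1/q}$. The probabilists' Hermite polynomials are $\He_k$, and $\I_A$ is the indicator of $A$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $P$, $R_c$, $\tau$, $C_\eta$ and the implied constants in our hypotheses. The symbols $\tilde O(\cdot)$ and $\tilde\Omega(\cdot)$ also hide powers of $L:=\log d$.

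\subsection{Data Generating Process}

\begin{assumption}\label{ass:data}
Fix constants $2\le Q\le P$, $R_c>0$ and $\tau\ge0$, and an $r$-dimensional subspace $\cS\subset\R^d$. A task is a random function
\[
f_*(x)=\sum_{k=Q}^P\frac{c_k}{k!}\He_k(\ip{x}{\beta}).
\]
Here $\beta$ is uniform on the unit sphere of $\cS$, and $(c_k)$ is independent of $\beta$ with $\E c_Q^2\asymp1$ and $\sum_kc_k^2\le R_c^2$ almost surely. Given the task, the context $(x_i,y_i)_{i\le N}$ and the query pair $(x,y)$ are i.i.d., with $x\sim\mathcal N(0,I_d)$ and $y=f_*(x)+\varsigma$ for an independent $\varsigma\sim\Unif\{\pm\tau\}$.
\end{assumption}

\subsection{Student Model}

Let $\sigma(t)=\max\{t,0\}$. The embedding is $\Phi(x)=\sigma(Wx+b)\in\R^m$, where $W$ has rows $w_j^\top$. With attention matrix $\Gamma\in\R^{m\times m}$, the transformer of \cite{OSSW24} predicts
\[
f=\Phi(x)^\top\Gamma\,\bar\Phi_N,\qquad \bar\Phi_N=\frac1N\sum_{i=1}^Ny_i\Phi(x_i).
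\]
Its ICL risk at prompt length $N$ is $\cR_N=\E|f-y|$, averaged over a fresh task and prompt.

\subsection{Pretraining Algorithm}\label{sec:alg}

The following is Algorithm~1 of \cite{OSSW24}. All draws are independent, and a superscript $t$ refers to the $t$-th task of the current stage.
\begin{itemize}[leftmargin=*]
\item \textbf{Initialization.} For $j\le m$, draw $w_j\sim\Unif(\mathbb S^{d-1})$, $b_j\sim\Unif[-1,1]$ and $s_j\sim\Unif\{\pm1\}$. Set $\Gamma=\gamma\,\mathrm{diag}(s_1,\dots,s_m)$.
\item \textbf{Stage I.} Draw $T_1$ tasks with prompt length $N_1$ and set
\[
w_j^{(1)}=w_j-\eta_1\Big[\nabla_{w_j}\frac1{T_1}\sum_{t}(y^t-f^t)^2+\lambda_1w_j\Big].
\]
Then replace the biases by $\tilde b_j\sim\Unif[-L,L]$.
\item \textbf{Stage II.} Draw $T_2$ tasks with prompt length $N_2$. With the embedding $(W^{(1)},\tilde b)$ fixed, output the minimizer $\Gamma^*$ of
\[
J(\Gamma)=\frac1{T_2}\sum_t(y^t-f^t)^2+\frac{\lambda_2}2\|\Gamma\|_F^2 .
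\]
\end{itemize}

\section{The In-Context Guarantee}

\subsection{Main Theorem}

\begin{theo}\label{theo:main}
Let Assumption~\ref{ass:data} hold, fix $C_\eta>0$, and let
\[
m\le d^{O(1)},\qquad \gamma\asymp m^{-3/2}r^{-1/2}d^{-Q},\qquad \eta_1\asymp m^{3/2}rd^{2Q-1/2}(\log d)^{-C_\eta}.
\]
There is a constant $C_0$ with the following property. If
\[
d\ge C_0r,\qquad T_1\ge C_0\,rd^{Q+1},\qquad N_1T_1\ge C_0\,rd^{2Q+1},
\]
then there are deterministic $\lambda_1,\lambda_2>0$ such that, with probability at least $0.99$ over the data and the initialization, the pretrained transformer satisfies, for all $N^*\ge1$,
\[
\cR_{N^*}-\tau=\tilde O\left(\sqrt{\frac{r^{2P}}m+r^{4P}\Big(\frac1{T_2}+\frac1{N_2}+\frac1{N^*}\Big)}\right).
\]
\end{theo}

\begin{remark}
Theorem~1 of \cite{OSSW24} has $r^{3P}/m$ in place of $r^{2P}/m$. It assumes $r\lesssim\sqrt d$, $m=\tilde\Omega(r^P)$, $T_1=\tilde\Omega(r^Qd^{Q+1})$ and $N_1T_1=\tilde\Omega(rd^{2Q+1})$, with the same $\gamma$ and $\eta_1$. That $d$ is large and $m$ is polynomial in $d$ are standing conventions there (Appendix~A of that paper). Its conclusion, like ours, is for suitably chosen $\lambda_1,\lambda_2>0$. It is therefore implied by Theorem~\ref{theo:main}.
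\end{remark}

\subsection{Proof Sketch of Main Theorem}

\paragraph{Training the MLP layer (Appendix~\ref{app:mlp}).}
We set
\begin{equation}\label{eq:lambda1}
\Lambda=r^{1/2}d^{Q-1/2},\qquad \kappa=\frac{2\eta_1\gamma}{\Lambda}\asymp L^{-C_\eta},\qquad \lambda_1=\frac{1-\kappa}{\eta_1}.
\end{equation}
Up to a small interaction between neurons, a trained weight is $\kappa(\bar u+\xi)$. Here $\bar u$ is the initial weight plus the rescaled population gradient, and $\xi$ is sampling noise. The vector $\bar u$ has components of order one in both $\cS$ and $\cS^\perp$, each with a uniformly random direction, and their ratio varies with the bias. Hence $\bar u$ detects every homogeneous polynomial. Differentiating such a polynomial multiplies its $L^2$ norm by $O(\sqrt d)$, whereas $\|\xi\|$ is typically a small multiple of $d^{-1/2}$. So $\bar u+\xi$ also detects every homogeneous polynomial.

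\begin{remark}
The proof in \cite{OSSW24} takes $\lambda_1=1/\eta_1$. It deduces an exact representation of polynomials on $\cS$ from lower bounds on the moments of the projected weights. Such bounds do not suffice by themselves. For instance, if $\cS$ is the first coordinate axis, the weights $\pm(1,\epsilon,0,\dots,0)$ are well aligned with $\cS$ but generate only functions of $x_1+\epsilon x_2$. Some spread outside $\cS$ is needed to correct a tilt, and \eqref{eq:lambda1} supplies it. We make no claim about the choice $\lambda_1=1/\eta_1$.
\end{remark}

\paragraph{Constructing an attention matrix (Appendix~\ref{app:attention}).}
By duality, each Hermite polynomial on $\cS$ is close to an average of trained neurons with coefficients of mean square $\tilde O(r^P)$. Sampling $m$ neurons gives a network for each of them, and hence an attention matrix $\bar\Gamma$ that nearly acts as the projection onto these polynomials.

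\paragraph{Generalization (Appendix~\ref{app:gen}).}
Convexity confines $\Gamma^*$ to a ball whose radius is twice our bound on $\|\bar\Gamma\|_F$. A Rademacher bound on that ball finishes the proof.

\section{Conclusion and Future Direction}

When the weight decay leaves some of the initialization in place, the guarantee of \cite{OSSW24} follows from the first two moments of the gradient and one inequality for polynomials. Two questions remain.
\begin{itemize}[leftmargin=*]
\item We treat the gradient noise as adversarial, which requires $\|\xi\|\ll d^{-1/2}$. Using its randomness might save a factor of $d$ in $T_1$ and $N_1T_1$.
\item We have not optimized the exponent in $r^{4P}$. The natural target for this architecture is $r^P$, the dimension of the space of polynomials involved.
\end{itemize}

\appendix

\section{Preliminaries}

By rotational invariance, we take $\cS$ to be spanned by the first $r$ coordinates. Hidden constants never depend on $C_0$. Taking $C_0$ large makes $d$ large and $r/d$ small; in particular $\kappa<1$, so $\lambda_1>0$.

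\paragraph{Quoted results.}
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item \emph{Hypercontractivity} \cite[Theorem~5.10]{Jan97}. If $Y$ is a Gaussian vector and $q$ is a polynomial of degree at most $k$, then $\|q(Y)\|_4\le C^k\|q(Y)\|_2$ for an absolute constant $C$.
\item \emph{Symmetrization and contraction} \cite[Lemma~6.3 and Theorem~4.12]{LT91}. Let $\epsilon_t$ be independent uniform signs. For i.i.d.\ $X_t$ and a class of integrable functions $h$,
\[
\E\sup_h\Big|\sum_t\big(h(X_t)-\E h(X_t)\big)\Big|\le2\,\E\sup_h\Big|\sum_t\epsilon_th(X_t)\Big|.
\]
For $1$-Lipschitz functions $\ell_t$ with $\ell_t(0)=0$ and a bounded set of vectors $a$,
\[
\E\sup_a\Big|\sum_t\epsilon_t\ell_t(a_t)\Big|\le2\,\E\sup_a\Big|\sum_t\epsilon_ta_t\Big|.
\]
\end{enumerate}

\paragraph{Polar coordinates.}
For $w\sim\Unif(\mathbb S^{n-1})$ and bounded $i$, the moments of the Beta distribution give
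\begin{equation}\label{eq:sphere}
\E\|w_{1:k}\|^{2i}=\prod_{l=0}^{i-1}\frac{k+2l}{n+2l}\asymp(k/n)^i .
\end{equation}
For $w\sim\Unif(\mathbb S^{d-1})$, write
\[
w=\varrho\,\theta+\sqrt{1-\varrho^2}\,\theta',\qquad \zeta=\varrho\sqrt{d/r},\qquad z=\theta+\theta',
\]
where $\theta$ and $\theta'$ are uniform on the unit spheres of $\cS$ and $\cS^\perp$, and $\varrho,\theta,\theta'$ are independent. By \eqref{eq:sphere}, $\zeta$ has bounded moments, with $\E\zeta^2=1$ and $\E\zeta^4\le3$. By the Paley--Zygmund and Markov inequalities, the event
\[
\cE=\{1/2\le\zeta\le4\}
\]
has probability at least $3/16-1/16=1/8$.

Call a polynomial on $\R^d$ \emph{bihomogeneous} if it is homogeneous in the first $r$ variables and also in the last $d-r$. Its partial derivatives are again bihomogeneous.

\begin{lemm}\label{lem:poly}
Every bihomogeneous polynomial $q$ of degree at most $P$ satisfies
\[
\|q(z)\|_4\lesssim\|q(z)\|_2,\qquad
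\frac1r\sum_{l\le r}\|\partial_lq(z)\|_2^2+\frac1d\sum_{l>r}\|\partial_lq(z)\|_2^2\lesssim\|q(z)\|_2^2 .
\]
\end{lemm}

\begin{proof}
Let $Y$ have independent centered Gaussian coordinates, of variance $1/r$ for $l\le r$ and $1/(d-r)$ for $l>r$. We may write $Y=\chi\theta+\chi'\theta'$ with independent radii $\chi,\chi'$, whose even moments of bounded order are $\asymp1$. For $q$ of bidegree $(i,j)$ we have $q(Y)=\chi^i\chi'^jq(z)$. So replacing $z$ by $Y$ changes each norm in the statement by at most a constant factor. For $Y$, the first bound is (F1). The second follows from
\[
\sum_l\mathrm{Var}(Y_l)\,\|\partial_lq(Y)\|_2^2\le P\,\|q(Y)\|_2^2,
\]
which is seen by expanding $q$ in Hermite polynomials and using $\He_k'=k\He_{k-1}$.
\end{proof}

\section{Proofs for the MLP Layer}\label{app:mlp}

\subsection{Mean and Variance of the Gradient}

For a Stage I prompt, let
\[
F(w,b)=\sigma(\ip wx+b)\cdot\frac1{N_1}\sum_iy_i\,\sigma(\ip w{x_i}+b),
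\]
so that the initial model is $f=\gamma\sum_js_jF(w_j,b_j)$. With $\nabla=\nabla_w$, put $g(w,b)=\E[y\nabla F(w,b)]$, averaged over the task and the prompt. For a neuron $(w,b,s)$, define
\[
\bar u=w+s\Lambda g(w,b),\qquad
\xi=s\Lambda\Big(\frac1{T_1}\sum_ty^t\nabla F^t(w,b)-g(w,b)\Big),\qquad u=\bar u+\xi .
\]
By \eqref{eq:lambda1}, the Stage I update is exactly
\begin{equation}\label{eq:update}
w_j^{(1)}=\kappa u_j+e_j,\qquad e_j=-\frac{\kappa\Lambda s_j}{T_1}\sum_tf^t\,\nabla F^t(w_j,b_j).
\end{equation}
Given the Stage I data, $u_1,\dots,u_m$ are i.i.d.\ copies of $u$. Let $\psi(b)=\He_{Q-2}(-b)\,e^{-b^2/2}/\sqrt{2\pi}$.

\begin{lemm}\label{lem:step}
The following hold, with expectations over both the data and the initialization.
\begin{enumerate}[label=(\roman*)]
\item $\Lambda g(w,b)=\zeta^{2Q-1}\big(A\,\psi(b)^2\,\theta+O(\varrho)\big)$, where $A\asymp1$ is deterministic and the remainder is a vector in the span of $\theta$ and $\theta'$.
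\item $\E\|\xi\|^2\lesssim1/(C_0d)$.
\item $\E\sum_j\|e_j\|^2\lesssim1$ and $\E\|W^{(1)}\|_F^2\lesssim m$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $U=y\,\sigma(\ip wx+b)$ at the query, and let $\bar U$ be the average of the same quantity over the context. Then $yF=U\bar U$. Given the task, $U$ and $\bar U$ are independent and have a common mean $\mu(w)$. For standard Gaussians $Z,Z'$ with correlation $\rho$, we have $\E[\He_k(Z')\mid Z]=\rho^k\He_k(Z)$. Hence, for all $w\ne0$,
\begin{equation}\label{eq:mu}
\mu(w)=\sum_{k=Q}^P\frac{c_k}{k!}\,\psi_k(\|w\|,b)\,\ip\beta w^k,\qquad
\psi_k(\ell,b)=\ell^{-k}\,\E[\He_k(Z)\,\sigma(\ell Z+b)].
\end{equation}
At $\ell=1$ and $|b|\le1$, both $\psi_k$ and $\partial_\ell\psi_k$ are $O(1)$. Two integrations by parts give $\psi_Q(1,b)=\psi(b)$. Since $\sigma$ is Lipschitz, gradients commute with the expectations below.

(i) We have $g=\nabla\,\E\mu(w)^2$. The odd moments of $\beta$ vanish, so
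\[
\E\mu(w)^2=\sum_{n=Q}^P\E[\beta_1^{2n}]\,\Psi_n(\|w\|,b)\,\|w_{1:r}\|^{2n},\qquad
\Psi_n=\sum_{k+l=2n}\frac{\E[c_kc_l]}{k!\,l!}\,\psi_k\psi_l .
\]
Differentiating at $\|w\|=1$ gives
\[
g=\sum_{n=Q}^P\E[\beta_1^{2n}]\big(2n\,\Psi_n\,\varrho^{2n-1}\theta+\partial_\ell\Psi_n\,\varrho^{2n}w\big).
\]
Now $\E\beta_1^{2n}\asymp r^{-n}$ by \eqref{eq:sphere}, and $\Lambda r^{-Q}\varrho^{2Q-1}=\zeta^{2Q-1}$. This proves (i) with $A=2Q\,r^Q\,\E[\beta_1^{2Q}]\,\E[c_Q^2]/(Q!)^2$.

(ii) Condition on the task and the neuron. Then $\E U^2\lesssim1$ and $\E\|\nabla U\|^2\lesssim d$. By \eqref{eq:mu}, $|\mu|\lesssim|\ip\beta w|^Q$ and $\|\nabla\mu\|\lesssim|\ip\beta w|^{Q-1}$. Since $y\nabla F=U\nabla\bar U+\bar U\nabla U$, independence gives
\[
\E\|y\nabla F\|^2\lesssim\Big(\ip\beta w^{2Q-2}+\frac d{N_1}\Big)+d\Big(\ip\beta w^{2Q}+\frac1{N_1}\Big).
\]
By \eqref{eq:sphere}, the average of the right side over $w$ is $O(d^{1-Q}+d/N_1)$. The tasks are independent, so
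\[
\E\|\xi\|^2\lesssim\frac{\Lambda^2}{T_1}\Big(d^{1-Q}+\frac d{N_1}\Big)=\frac{rd^Q}{T_1}+\frac{rd^{2Q}}{N_1T_1}\le\frac2{C_0d}.
\]

(iii) The inequalities of H\"older and Minkowski give $\|F\|_4\lesssim1$, $\|\nabla F\|_4\lesssim\sqrt d$ and $\|f\|_4\lesssim\gamma m$. Thus $\|e_j\|_2\lesssim\Lambda\gamma m\sqrt d\asymp m^{-1/2}$. Parts (i) and (ii) give $\|u\|_2\lesssim1$, and the bound on $W^{(1)}$ follows from \eqref{eq:update}.
\end{proof}

\subsection{The Trained Weights Detect Every Homogeneous Polynomial}

Write $\E_0$ for expectation over the neurons with the Stage I data held fixed.

\begin{prop}\label{prop:key}
With probability at least $0.999$ over the Stage I data, the following holds. For every homogeneous polynomial $p$ on $\R^d$ of degree $k\le P$, and every multi-index $\nu$ of order $k$ supported on the first $r$ coordinates, the constant $\partial^\nu p$ satisfies
\[
(\partial^\nu p)^2\lesssim r^k\,\E_0\big[p(u)^2\,\I_{\kappa\|u\|\le1}\big].
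\]
\end{prop}

\begin{proof}
Let $\delta\in(0,1)$ be a small constant, chosen below. If $C_0$ is large, Lemma~\ref{lem:step}(ii) and Markov's inequality give $\E_0\|\xi\|^2\le\delta^3/d$ with probability at least $0.999$. Fix such data. All $L^q$ norms in this proof refer to $\E_0$.

Let $p\ne0$ and write $p=\sum_{i=0}^kp_i$, where $p_i$ has bidegree $(i,k-i)$. Normalize so that $\sum_i\|p_i(z)\|_2^2=1$. Applying Lemma~\ref{lem:poly} $k$ times gives $(\partial^\nu p)^2=(\partial^\nu p_k)^2\lesssim r^k$. It remains to show that $\|p(u)\I_{\kappa\|u\|\le1}\|_2\gtrsim1$.

\emph{Step 1: without noise.}
On $\cE$, Lemma~\ref{lem:step}(i) gives $\bar u=\alpha\theta+\alpha'\theta'$, where
\[
\alpha=sA\zeta^{2Q-1}\psi(b)^2+O(\sqrt{r/d}),\qquad \alpha'=1+O(\sqrt{r/d}).
\]
Therefore
\[
p(\bar u)=\sum_ip_i(z)\,\alpha^i\alpha'^{\,k-i}
=\sum_ip_i(z)\,(sA\zeta^{2Q-1})^i\,\psi(b)^{2i}+O(\sqrt{r/d})\sum_i|p_i(z)| .
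\]
The function $\psi^2$ is continuous and nonconstant on $[-1,1]$. So $1,\psi^2,\dots,\psi^{2P}$ are linearly independent, and their Gram matrix under $\Unif[-1,1]$ is a fixed positive definite matrix. Also $A\zeta^{2Q-1}\asymp1$ on $\cE$. For small $r/d$, it follows that $\E_b\,p(\bar u)^2\gtrsim\sum_ip_i(z)^2$ on $\cE$. Since $\cE$ is independent of $z$ and has probability at least $1/8$,
\begin{equation}\label{eq:lower}
\|p(\bar u)\I_\cE\|_2\gtrsim1 .
\end{equation}
Moreover, $\alpha$ and $\alpha'$ are bounded on $\cE$. Every partial derivative of $p$ at $\bar u$ is thus bounded by a constant times the sum of the absolute values of the same derivatives of the $p_i$ at $z$. Let $\nabla^np$ be the vector of all $n$-th order partial derivatives. Lemma~\ref{lem:poly}, iterated, gives
\begin{equation}\label{eq:upper}
\|p(\bar u)\I_\cE\|_4\lesssim1,\qquad \|\nabla^np(\bar u)\I_\cE\|_2\lesssim d^{n/2}\quad(1\le n\le k).
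\end{equation}

\emph{Step 2: adding the noise.}
Let $\cG=\cE\cap\{\|\xi\|\le\delta/\sqrt d\}$. By Markov's inequality, $\cE\setminus\cG$ has probability at most $\delta$. On $\cG$, Taylor's formula gives
\[
|p(u)-p(\bar u)|\le\sum_{n=1}^k(\delta/\sqrt d)^n\,\|\nabla^np(\bar u)\| .
\]
By \eqref{eq:lower}, \eqref{eq:upper} and H\"older's inequality,
\[
\|p(u)\I_\cG\|_2\ge\|p(\bar u)\I_\cE\|_2-\|p(\bar u)\I_{\cE\setminus\cG}\|_2-\|(p(u)-p(\bar u))\I_\cG\|_2\ge c-C\delta^{1/4}-C\delta .
\]
The constants $c,C>0$ depend on neither $p$ nor $\delta$, so we can fix $\delta$ to make the right side at least $c/2$. Finally, $\|u\|\lesssim1$ on $\cG$, and so $\kappa\|u\|\le1$ there when $d$ is large.
\end{proof}

\section{Construction of the Attention Matrix}\label{app:attention}

Let $\cH=L^2(\mathcal N(0,I_d))$. Let $h_1,\dots,h_B$ be the orthonormal Hermite basis of the polynomials of degree at most $P$ in $x_1,\dots,x_r$. Then $B=\binom{r+P}P\lesssim r^P$, and every $f_*$ lies in the span of the $h_n$. To a neuron with redrawn bias $\tilde b$ we attach the feature
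\[
\phi(x)=\sigma(\kappa\ip ux+\tilde b)\,\I_{\kappa\|u\|\le1},\qquad\text{so that}\quad\|\phi\|_\cH\le2L .
\]
From now on, $\E_0$ also averages over $\tilde b$.

\subsection{From Polynomials to ReLU Features}

\begin{lemm}\label{lem:kernel}
There is a deterministic $K=\tilde O(r^P)$ such that, on the event of Proposition~\ref{prop:key}, all $v\in\cH$ and $n\le B$ satisfy
\[
\ip v{h_n}_\cH^2\le K\Big(\E_0\ip v\phi_\cH^2+\frac1m\|v\|_\cH^2\Big).
\]
\end{lemm}

\begin{proof}
For $k\le P$, fix a smooth function $\omega$ supported in $[-1,1]$ with $\omega(t)=t^k$ for $|t|\le1/2$. Taylor's formula gives $\omega(t)=\int_{-1}^1\omega''(t')\,\sigma(t-t')\,dt'$ for all real $t$. After rescaling,
\[
\omega(t/L)=\frac2L\,\E_{\tilde b}\big[\omega''(-\tilde b/L)\,\sigma(t+\tilde b)\big].
\]
Suppose $\kappa\|u\|\le1$ and put $t=\kappa\ip ux$, a centered Gaussian of variance at most one. As $m\le d^{O(1)}$,
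\[
\|(t/L)^k-\omega(t/L)\|_\cH\lesssim\Pr(|t|>L/2)^{1/4}\lesssim e^{-L^2/32}\le m^{-1/2}.
\]
The function $p(u)=\E_x[v(x)\ip ux^k]$ is a homogeneous polynomial of degree $k$. Pairing the last two displays with $v$ and using Cauchy--Schwarz, we get
\[
(\kappa/L)^{2k}\,p(u)^2\,\I_{\kappa\|u\|\le1}\lesssim\E_{\tilde b}\ip v\phi_\cH^2+\frac1m\|v\|_\cH^2 .
\]
Apply $\E_0$ and Proposition~\ref{prop:key}. Since $\partial^\nu p=k!\,\ip v{x^\nu}_\cH$, this proves the claim for each monomial $x^\nu$ of degree at most $P$ in $x_1,\dots,x_r$, with $K\asymp r^P(L/\kappa)^{2P}$. Each $h_n$ is a combination of $O(1)$ such monomials with $O(1)$ coefficients.
\end{proof}

\subsection{The Comparison Matrix}

From here on, $\Phi(x)=\sigma(W^{(1)}x+\tilde b)$ is the trained embedding. Write $f_N(\Gamma)=\Phi(x)^\top\Gamma\bar\Phi_N$. We allow $N=\infty$, with $\bar\Phi_\infty=\E[y\Phi(x)\mid f_*]$.

\begin{prop}\label{prop:attention}
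There is a deterministic $D$ with $1\le D=\tilde O(r^{2P})$ such that the following holds with probability at least $0.997$ over the Stage I data and the initialization. We have $\|W^{(1)}\|_F^2\lesssim m$, and some matrix $\bar\Gamma$ satisfies
\[
\|\bar\Gamma\|_F\le D/m,\qquad \|f_\infty(\bar\Gamma)-f_*\|_\cH\lesssim\sqrt{D/m}\quad\text{for every task }f_*.
\]
\end{prop}

\begin{proof}
Work on the event of Proposition~\ref{prop:key}. The operator $\cK v=\E_0[\ip v\phi_\cH\,\phi]$ on $\cH$ is bounded and positive semidefinite. Let $v_n=(\cK+1/m)^{-1}h_n$. Lemma~\ref{lem:kernel} with $v=v_n$ reads $\ip{v_n}{h_n}_\cH^2\le K\ip{v_n}{h_n}_\cH$. Hence
\[
\E_0\ip{v_n}\phi_\cH^2+\frac1m\|v_n\|_\cH^2=\ip{v_n}{h_n}_\cH\le K .
\]
Let $\phi_j$ be the feature of neuron $j$, and define $a^n\in\R^m$ by $a^n_j=\ip{v_n}{\phi_j}_\cH/m$. Then $\sum_ja^n_j\phi_j$ is an average of $m$ i.i.d.\ elements of $\cH$ with mean $\cK v_n=h_n-v_n/m$. Adding the squared bias and the variance gives
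\[
\E_0\Big\|\sum_ja^n_j\phi_j-h_n\Big\|_\cH^2\le\frac Km+\frac{4L^2K}m,\qquad\text{and also}\qquad \E_0\|a^n\|^2\le\frac Km .
\]
Now let $\tilde h_n=\ip{a^n}{\Phi(\cdot)}$. By \eqref{eq:update}, $\|\Phi_j-\phi_j\|_\cH\le\|e_j\|$ whenever $a^n_j\ne0$. So
\[
\Big\|\tilde h_n-\sum_ja^n_j\phi_j\Big\|_\cH^2\le\|a^n\|^2\sum_j\|e_j\|^2 .
\]
Apply Markov's inequality once to the sum over $n$ of the two quantities bounded in $\E_0$ above, and once to $\sum_j\|e_j\|^2+\|W^{(1)}\|_F^2/m$, using Lemma~\ref{lem:step}(iii). With total probability at least $0.997$, we obtain $\|W^{(1)}\|_F^2\lesssim m$ and
\[
\sum_n\|a^n\|^2\le\frac Dm,\qquad\sum_n\|\tilde h_n-h_n\|_\cH^2\le\frac Dm,\qquad\text{where }D\asymp BKL^2 .
\]

If $m<D$, take $\bar\Gamma=0$. Otherwise take $\bar\Gamma=\sum_na^n(a^n)^\top$, so that $\|\bar\Gamma\|_F\le D/m$. Let $H,\tilde H:\R^B\to\cH$ be the linear maps with columns $h_n$ and $\tilde h_n$. Then $f_*=HH^*f_*$ and $f_\infty(\bar\Gamma)=\tilde H\tilde H^*f_*$. Since $\|H\|=1$ and $\|\tilde H-H\|\le\sqrt{D/m}\le1$, we have $\|\tilde H\tilde H^*-HH^*\|\le3\sqrt{D/m}$. The claim follows from $\|f_*\|_\cH\le R_c$.
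\end{proof}

\section{Generalization and Proof of Theorem~\ref{theo:main}}\label{app:gen}

Condition on the event of Proposition~\ref{prop:attention}, and put $G=D/m$. Write $\cR_N(\Gamma)=\E|f_N(\Gamma)-y|$, and let $\hat\cR(\Gamma)$ be the mean absolute error on the Stage II data. The noise is symmetric and $|a-\tau|+|a+\tau|\ge2\tau$, so $\cR_N(\Gamma)\ge\tau$ for all $N$ and $\Gamma$.

\paragraph{Prompt length.}
We have $\|\Phi(x)\|\le\|W^{(1)}x\|+L\sqrt m$ and $\|W^{(1)}x\|_4\lesssim\|W^{(1)}\|_F\lesssim\sqrt m$. Hence some deterministic $M\asymp mL^2$ bounds both $\E\|\Phi(x)\|^2$ and $\E\|y\Phi(x)\|^2$. In particular, $\E\|\bar\Phi_N\|^2\le M$ and $\E\|\bar\Phi_N-\bar\Phi_\infty\|^2\le M/N$. The query $x$ is independent of the task and the context, so
\begin{equation}\label{eq:length}
\|f_N(\Gamma)-f_\infty(\Gamma)\|_2\le\|\Gamma\|_F\,M/\sqrt N .
\end{equation}

\paragraph{Uniform deviation.}
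The prediction is linear in $\Gamma$: we have $f_{N_2}(\Gamma)=\ip\Gamma V$ with $V=\Phi(x)\bar\Phi_{N_2}^\top$ and $\E\|V\|_F^2\le M^2$. Apply (F2) with $\ell_t(a)=|y^t-a|-|y^t|$, and bound the remaining term $|y^t|$ by its variance. This gives
\begin{equation}\label{eq:rad}
\E\sup_{\|\Gamma\|_F\le2G}\big|\cR_{N_2}(\Gamma)-\hat\cR(\Gamma)\big|
\le\frac{\|y\|_2}{\sqrt{T_2}}+\frac{8G}{T_2}\,\E\Big\|\sum_t\epsilon_tV^t\Big\|_F\lesssim\frac{GM}{\sqrt{T_2}} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
For a large constant $C$, set
\[
\varepsilon=C\Big(\sqrt G+\frac{GM}{\sqrt{T_2}}+\frac{GM}{\sqrt{N_2}}\Big),\qquad
\lambda_2=\frac{4\varepsilon(\tau+\varepsilon)}{G^2}.
\]
Proposition~\ref{prop:attention} and \eqref{eq:length} give $\|f_{N_2}(\bar\Gamma)-f_*(x)\|_2\lesssim\sqrt G+GM/\sqrt{N_2}$. Apply Markov's inequality to this bound and to \eqref{eq:rad}. With probability at least $0.998$ over the Stage II data,
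\begin{itemize}[leftmargin=*]
\item $|\cR_{N_2}-\hat\cR|\le\varepsilon$ on the ball $\|\Gamma\|_F\le2G$, and
\item the empirical root mean square of $f_{N_2}(\bar\Gamma)-f_*(x)$ is at most $\varepsilon$.
\end{itemize}
Since $|\varsigma|=\tau$, the second statement and the triangle inequality give
\[
J(\bar\Gamma)\le(\tau+\varepsilon)^2+2\varepsilon(\tau+\varepsilon)\le(\tau+2\varepsilon)^2 .
\]
On the sphere $\|\Gamma\|_F=2G$, the first statement gives $\hat\cR(\Gamma)\ge\tau-\varepsilon$, and so
\[
J(\Gamma)\ge\hat\cR(\Gamma)^2+8\varepsilon(\tau+\varepsilon)\ge\tau^2-2\tau\varepsilon+8\varepsilon(\tau+\varepsilon)>(\tau+2\varepsilon)^2 .
\]
By convexity, $J\le J(\bar\Gamma)$ on the segment from $\bar\Gamma$ to $\Gamma^*$. This segment starts inside the sphere and cannot meet it, so $\|\Gamma^*\|_F<2G$. Consequently
\[
\cR_{N_2}(\Gamma^*)\le\hat\cR(\Gamma^*)+\varepsilon\le\sqrt{J(\Gamma^*)}+\varepsilon\le\tau+3\varepsilon .
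\]
Applying \eqref{eq:length} at lengths $N_2$ and $N^*$ yields, for every $N^*$,
\[
\cR_{N^*}(\Gamma^*)-\tau\le3\varepsilon+2GM\Big(\frac1{\sqrt{N_2}}+\frac1{\sqrt{N^*}}\Big).
\]
Since $G=\tilde O(r^{2P}/m)$ and $GM=\tilde O(r^{2P})$, this is the stated bound. The total failure probability is at most $0.005$.
\end{proof}

\end{document}
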